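# HOW MUCH OF THE INDEPENDENCE CONDITION HOLDS IN HIGH-DIMENSIONAL SINGLE-INDEX REGRESSIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direction estimation by the Hilbert-Schmidt Independence Criterion (HSIC) assumes that the index is independent of the remaining predictors. We ask how much of this assumption is automatic for a uniformly random direction when the dimension $p$ is large. For a standardized log-concave predictor, the Wasserstein dependence between the index and the worst $k$-dimensional orthogonal projection is at most of order $\{(k/p)\log(ep/k)\}^{1/2}$. This order is attained for every $k$, so the dependence vanishes throughout the class exactly when $k=o(p)$. For i.i.d. continuous coordinates with finite Stein discrepancy $\sigma$, we find the exact asymptotics as $k\to\infty$. In particular, the dependence on the whole complement tends to $2\sigma/\sqrt\pi$, which is zero only for normal coordinates. HSIC needs only the case $k=1$. For log-concave predictors and most directions, its population maximizer over the unit ball is within angle $O(\sqrt{\log p/p})$ of the truth, for all regressions whose HSIC signal is bounded away from zero.

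*Key words and phrases:* Hilbert-Schmidt independence criterion, log-concave distribution, random projection, single-index models, Stein kernel, sufficient dimension reduction.

## 1. Introduction

In a single-index regression, a response $Y$ depends on a predictor $\mathbf X\in\mathbb R^p$ only through $\eta^T\mathbf X$. Methods that avoid estimating the link usually require a condition on $\mathbf X$. Zhang and Yin (2015) estimate $\eta$ by maximizing HSIC. Like Sheng and Yin (2013), they assume that $\eta^T\mathbf X$ is independent of the projection of the standardized predictor onto the orthogonal complement of $\eta$. They regard this *independence condition* as mild, citing Hall and Li (1993) for its asymptotic validity when $p$ is large.

The theorem of Hall and Li, however, concerns conditional means. Leeb (2013) and Steinberger and Leeb (2018) added conditional variances, several indices, and error bounds. Results on whole distributions concern projections that are all random (Diaconis and Freedman (1984); Meckes (2012)), or side information that is independent of the random direction (Reeves (2017)). Maximizing a dependence measure raises a different problem: the whole joint distribution matters, and the competing projection is selected *after* $\eta$.

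In this article, we ask for how large a $k$ a typical index is nearly independent of every $k$-dimensional orthogonal projection. The independence condition is the case $k=p-1$. For log-concave predictors the answer is $k=o(p)$, and we give the sharp rate for all $k$. For i.i.d. coordinates with a square-integrable Stein kernel, we give the exact constant as $k\to\infty$. The independence condition is then asymptotically false unless the coordinates are normal, although the part of it that estimation needs is true. Section 2 states the results, Section 3 evaluates the limit in examples, and Section 4 discusses the scope. Proofs are in the Appendix.

## 2. Methodology

Throughout, $\mathrm E\mathbf X=0$, $\mathrm E\mathbf X\mathbf X^T=\mathbf I$, $|\eta|=1$, and $1\le k\le p-1$.

### 2.1. Definitions

Let $\alpha$ be a $p\times k$ matrix with $\alpha^T\alpha=\mathbf I_k$ and $\alpha^T\eta=0$. Put $U=\eta^T\mathbf X$ and $V=\alpha^T\mathbf X$, and let $(U',V')$ be an independent copy of $(U,V)$. Write $P_u$ for the law of $V$ given $U=u$, and $d_W$ for the Wasserstein distance of order one.

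**Definition 1.** The dependence of order $k$ in the direction $\eta$ is
$$D_k(\eta)=\sup_\alpha D(\eta,\alpha),\qquad D(\eta,\alpha)=\mathrm E\,d_W(P_U,P_{U'}).$$

Thus $D_k$ is nondecreasing in $k$, and the independence condition holds if and only if $D_{p-1}(\eta)=0$. The quantity $\mathrm E\,d_W(P_U,\mathrm{law}(V))$, which underlies the coefficient of Wiesel (2022), lies between $D(\eta,\alpha)/2$ and $D(\eta,\alpha)$. Hence, for every integrable $f(u,v)$ that is 1-Lipschitz in $v$,
$$|\mathrm Ef(U,V)-\mathrm Ef(U,V')|\le D(\eta,\alpha).\tag{2.1}$$
No smoothness in $u$ is required, so arbitrary links are allowed.

**Definition 2.** A random matrix $\tau$, jointly distributed with $\mathbf X$, is a *Stein kernel* if $\mathrm E\{\mathbf XG(\mathbf X)\}=\mathrm E\{\tau\nabla G(\mathbf X)\}$ for all $C^1$ functions $G$ with bounded gradient. We call $\mathbf X$ *$\kappa$-regular* if it has a Stein kernel such that $\Xi=\tau-\mathbf I$ satisfies
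$$\mathrm E|\Xi\gamma|^2\le\kappa^2|\gamma|^2,\qquad \mathrm E\{\mathrm{tr}(B^T\Xi)\}^2\le\kappa^2\|B\|_F^2\tag{2.2}$$
for all vectors $\gamma$ and matrices $B$.

Suppose that a standardized variable $X_1$ has a density $f_X$ that is positive on an interval and zero elsewhere. It has the Stein kernel $\tau_0(X_1)$, where
$$\tau_0(x)=f_X(x)^{-1}\int_x^\infty yf_X(y)\,dy.$$
The standard deviation $\sigma$ of $\tau_0(X_1)$ is the *Stein discrepancy* (Ledoux, Nourdin, and Peccati (2015)). It vanishes only for the normal law. A vector of independent such coordinates has a diagonal Stein kernel, and (2.2) holds with $\kappa$ the largest of their discrepancies.

### 2.2. Property

**Proposition 1.** *Let $\eta$ be uniform on the unit sphere. If $\mathbf X$ is $\kappa$-regular, then*
$$\mathrm E_\eta D_k(\eta)^2\le C\kappa^2\,\frac kp\log\frac{ep}k,\tag{2.3}$$
*where $C$ is a universal constant. Every standardized log-concave vector is $17$-regular.*

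The two bounds in (2.2) control the two variances in the noncommutative Khintchine inequality. This is what handles all $\alpha$ at once. Their verification for log-concave vectors uses recent work on moment maps, credited in the Appendix.

### 2.3. Asymptotic properties

Let $|\eta|_{(k)}^2$ be the sum of the $k$ largest of $\eta_1^2,\ldots,\eta_p^2$.

**Proposition 2.** *Let the coordinates of $\mathbf X$ be i.i.d. with a fixed density that is positive on an interval and zero elsewhere, and with Stein discrepancy $\sigma<\infty$. Let $\eta$ be uniform on the unit sphere, and let $p\to\infty$.*

(a) *If $k\to\infty$, then*
$$\frac{D_k(\eta)}{|\eta|_{(k)}}\longrightarrow\frac{2\sigma}{\sqrt\pi}\quad\text{in probability}.$$
*In particular, $D_{p-1}(\eta)\to2\sigma/\sqrt\pi$ in probability.*

(b) *If $\sigma>0$, there is a $c>0$, depending only on the density, such that for every sequence $k$ we have $D_k(\eta)^2\ge c(k/p)\log(ep/k)$ with probability tending to one.*

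The uniform distribution on a cube is covered by both propositions. Therefore the order in (2.3) is sharp, and $D_k(\eta)\to0$ in probability for all sequences of log-concave predictors if and only if $k/p\to0$.

### 2.4. Estimation

Suppose that $Y\perp\!\!\!\perp\mathbf X\mid\eta^T\mathbf X$. Let $H(\beta)$ be the HSIC between $\beta^T\mathbf X$ and $Y$. We use the kernel $\exp\{-(x-x')^2/2\}$ on the index, and any continuous positive definite kernel $L\le1$ on the response. For $|\beta|=1$ and Gaussian $L$, this is the criterion of Zhang and Yin.

Let $H^\circ$ be the same criterion after $\mathbf X-U\eta$ is replaced by a copy independent of $(U,Y)$, so that the independence condition holds. Write $\Delta(\beta,\eta)$ for the sine of the angle between $\beta$ and $\eta$.

**Proposition 3.** (a) *For all $\beta$,*
$$|H(\beta)^{1/2}-H^\circ(\beta)^{1/2}|\le2\,|\beta-\eta\eta^T\beta|\,D_1(\eta).$$

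(b) *If $\mathbf X$ is $\kappa$-regular and $H(\eta)>0$, every maximizer $\beta$ of $H$ over $|\beta|\le1$ is nonzero and satisfies*
$$\Delta(\beta,\eta)\le48(1+\kappa^2)H(\eta)^{-5/3}D_1(\eta).$$

For log-concave $\mathbf X$, it follows that
$$\Delta(\beta,\eta)\le C\varepsilon^{-1/2}H(\eta)^{-5/3}\sqrt{\log p/p}$$
outside a set of directions of probability at most $\varepsilon$. This set does not depend on the link or the noise.

Part (b) uses the ball rather than the sphere. The last step in the proof of Zhang and Yin's Proposition 1 rescales the bandwidth, whereas the preceding inequality holds it fixed. Maximizing over the ball makes that step unnecessary.

### 2.5. Testing $d=1$

Zhang and Yin check the single-index assumption by testing whether $(Y,U)$ is independent of the whole complement. That hypothesis forces $D_{p-1}(\eta)=0$. In the setting of Proposition 2 with $\sigma>0$, it fails by a nonvanishing margin even when the single-index model is correct. This is consistent with the overestimation of $d$ that they report for non-normal designs. We do not analyze the power of their test.

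## 3. Examples

Table 1 evaluates Proposition 2 for four marginal laws used in the simulations of Zhang and Yin, each after standardization.

Table 1. Limiting dependence between a random index and its complement.

| Coordinate law | $\tau_0(x)$ | $\sigma^2$ | $\lim D_{p-1}$ |
|---|---|---|---|
| Gamma, shape 9 | $1+x/3$ | $1/9$ | 0.376 |
| Uniform | $(3-x^2)/2$ | $1/5$ | 0.505 |
| $\chi^2(5)$ | $1+x\sqrt{2/5}$ | $2/5$ | 0.714 |
| $t(5)$ | $(3+x^2)/4$ | $1/2$ | 0.798 |

If $k/p\to\theta\in(0,1)$, these limits are multiplied by $[\mathrm E\{N^2\mathbf 1(|N|>z)\}]^{1/2}$, where $N$ is standard normal and $P(|N|>z)=\theta$. At $\theta=0.1$ the factor is $0.66$. A well-chosen tenth of the complement thus shows about two thirds of the full dependence.

## 4. Discussion

For the predictors studied here, high dimension supplies the independence needed for estimation. It does not supply the independence needed for the dimension test. Our rates concern most directions, and give no guarantee for a specified sparse one. Discrete predictors are not covered. Proposition 3 is a population statement, and we do not claim that its rate or its dependence on $H(\eta)$ is optimal.

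## Appendix

Let $N,N'$ be standard normal variables, independent of each other and of everything else, with density $\phi$ and distribution function $\Phi$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and put
$$w=\Xi^T\eta,\qquad w_0=\eta^Tw,\qquad \rho(u)=\frac{2\Phi(u)\{1-\Phi(u)\}}{\phi(u)}.$$
Then $\rho\le\sqrt{\pi/2}$, $|u|\rho(u)\le2$, and $\mathrm E\rho(N)=2/\sqrt\pi$.

We apply Stein's method in the variable $u$ (Chen, Goldstein, and Shao (2011)). Let $f(u,v)$ and $\nabla_vf$ be bounded and continuous, and set
$$h(u,v)=\frac1{\phi(u)}\int_u^\infty\{f(t,v)-\mathrm Ef(N,v)\}\phi(t)\,dt.$$
Then $uh-\partial_uh=f-\mathrm Ef(N,v)$, and
$$|h|\le\rho(u)\sup_t|f(t,v)|,\qquad|\partial_uh|\le4\sup_t|f(t,v)|.\tag{A.1}$$
The same bounds hold with $\nabla_vh$ and $\nabla_vf$ in place of $h$ and $f$. If $\mathrm Ef(u,V)=0$ for every $u$, Definition 2 applied to $G(x)=h(\eta^Tx,\alpha^Tx)$ gives
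$$\mathrm Ef(U,V)=\mathrm E\{w_0\,\partial_uh(U,V)\}+\mathrm E\{w^T\alpha\nabla_vh(U,V)\}.\tag{A.2}$$

**Lemma 1.** *Let $\delta$ be the total variation distance between $U$ and $N$. Let $r$ be the supremum of $\|\zeta(U,V)\|_2$ over functions $\zeta$ that are 1-Lipschitz in $v$ and satisfy $\mathrm E\zeta(u,V)=0$ for all $u$. Then $r\le\sqrt{2k}$, and*
$$D(\eta,\alpha)\le(1+4\delta)\,\mathrm E\{\rho(U)|\alpha^Tw|\}+8r\|w_0\|_2.$$

**Proof.** The bound on $r$ follows from $|\zeta(u,v)|\le\mathrm E|v-V|$.

By Kantorovich duality, $D(\eta,\alpha)$ is the supremum of $\mathrm E\{\psi(U,U',V)-\psi(U,U',V')\}$ over $\psi$ that are 1-Lipschitz in the last argument. We may take $\psi$ bounded and smooth: truncate and mollify in $v$, and approximate in $(u,u')$ by finite convex combinations with smooth coefficients. Antisymmetrizing in $(u,u')$, and centering so that $\mathrm E\psi(u,u',V)=0$, leave the expectation unchanged. It then equals $\mathrm Ef(U,V)$, where $f(u,v)=2\mathrm E\psi(u,U',v)$.

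Apply (A.2). By (A.1), $\partial_uh/8$ is an admissible $\zeta$, which bounds the first term. For the second, write $f=f_0+f_1$ with $f_0(u,v)=2\mathrm E\psi(u,N',v)$, so that $|\nabla_vf_1|\le4\delta$. By antisymmetry, the solution corresponding to $f_0$ is
$$2\phi(u)^{-1}\mathrm E\{\psi(N,N',v)\mathbf 1(N>u\ge N')\}.$$
Hence $|\nabla_vh|\le(1+4\delta)\rho(u)$. $\square$

The next lemma is a tool, and we claim no novelty for it. The kernel is that of Fathi (2019). Inequality (A.5), and the idea of working with symmetric matrix fields, come from the moment-map proof of the Kannan-Lovász-Simonovits theorem (arXiv:2612.30976). Step 5 uses the theorem of Letwin (2026), and related covariance estimates appear in Liu (2026).

**Lemma 2.** *Every standardized log-concave vector is $17$-regular.*

**Proof.** *Step 1: the kernel.* Assume first that $\mathbf X$ has density $e^{-\ell}$, with $\ell$ smooth and $c_1\mathbf I\le\nabla^2\ell\le c_2\mathbf I$ for some $c_1,c_2>0$. There is a smooth convex $\Psi$ on $\mathbb R^p$ such that $\nabla\Psi$ carries the probability density $e^{-\Psi}$ to $e^{-\ell}$, and $0<\nabla^2\Psi\le\mathbf I/c_1$. See Cordero-Erausquin and Klartag (2015) for existence, Cordero-Erausquin and Figalli (2019) for smoothness, and Fathi (2019, Corollary 2.4) for the upper bound.

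We work on $(\mathbb R^p,e^{-\Psi})$ with $\mathbf X=\nabla\Psi$. Integration by parts shows that $\tau=\nabla^2\Psi$ is a Stein kernel, and $\mathrm E\tau=\mathbf I$.

Regard $\tau$ as a Riemannian metric, and let $\mathsf d_a$ denote differentiation along an orthonormal frame. The weighted Laplacian
$$\mathcal Lf=\mathrm{tr}(\tau^{-1}\nabla^2f)-\nabla\ell(\mathbf X)^T\nabla f$$
satisfies $\mathrm E(g\mathcal Lf)=-\sum_a\mathrm E(\mathsf d_af\,\mathsf d_ag)$ for compactly supported $g$. Differentiating $\log\det\tau=\ell(\mathbf X)-\Psi$ twice gives (Letwin (2026, Lemma 2.4))
$$\mathcal L\tau=-\tau+Q+\tau\nabla^2\ell(\mathbf X)\tau,\qquad Q=\sum_a(\mathsf d_a\tau)\tau^{-1}(\mathsf d_a\tau).\tag{A.3}$$
The weighted Ricci tensor is $\tau/2+Q/4+\tau\nabla^2\ell(\mathbf X)\tau/2\ge\tau/2$ (Kolesnikov (2014)). For $f\in C_c^\infty$, Bochner's formula therefore bounds the Riemannian Hessian:
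$$\mathrm E|\mathrm{Hess}f|^2\le\mathrm E(\mathcal Lf)^2-\frac12\sum_a\mathrm E(\mathsf d_af)^2.\tag{A.4}$$

*Step 2: $\tau\ge\mathbf I/c_2$.* Fix a unit vector $\gamma$, and put $z=\tau^{-1}\gamma$ and $u=\gamma^Tz$. By (A.3), $\mathcal Lu\ge u-c_2+z^TQz$. By the Cauchy-Schwarz inequality, $\sum_a(\mathsf d_au)^2\le u\,z^TQz$. Thus $\mathcal L\log u\ge1-c_2/u$.

Let $\omega=\vartheta(\log(u/c_2))$, where $\vartheta$ is smooth and convex, vanishes on $(-\infty,0]$, and has $0<\vartheta'\le1$ elsewhere. Then $\mathcal L\omega\ge0$, strictly where $u>c_2$. The formula for $\det\tau$ and the upper bound on $\tau$ give $0\le\omega\le\Psi+\text{const}$.

The function $\mathcal L\Psi=p-\mathbf X^T\nabla\ell(\mathbf X)$ is integrable with mean zero. Integrating it against a piecewise linear cutoff of $\Psi$ shows that
$$m^{-1}\mathrm E\Big\{\sum_a(\mathsf d_a\Psi)^2\mathbf 1(m<\Psi<2m)\Big\}\to0\qquad(m\to\infty).$$
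Let $\chi_m=\chi(\Psi/m)$, where $\chi$ decreases smoothly from one to zero on $[1,2]$. Then $\chi_m$ has compact support and $\mathrm E|\mathcal L\chi_m|=o(1/m)$. Hence $\mathrm E(\chi_m\mathcal L\omega)=\mathrm E(\omega\mathcal L\chi_m)\to0$. Fatou's lemma gives $\mathcal L\omega=0$, so $u\le c_2$.

The metric is therefore equivalent to the Euclidean one, and $\Psi$ is uniformly convex. It follows that $A=-\mathcal L$ is essentially self-adjoint on $C_c^\infty$ and has compact resolvent (Bakry, Gentil, and Ledoux (2014)). Its null space consists of the constants.

*Step 3: two inequalities.* For matrix fields, write $\langle F,G\rangle=\mathrm E\,\mathrm{tr}(F^TG)$, with norm $\|\cdot\|$. For symmetric fields, define
$$q(F)=\mathrm E\,\mathrm{tr}(F\tau F),\qquad q_1(F)=\sum_aq(\mathsf d_aF),\qquad\lambda=\sup_F\frac{q(F)}{\langle F,(A+1/8)F\rangle}.$$
By Step 2, this supremum over the form domain is finite and attained.

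For symmetric matrices $S_a,T_a$, put $S=(\sum S_a^2)^{1/2}$ and $T=(\sum T_a^2)^{1/2}$. Then
$$\|S-T\|_F^2\le\sum_a\|S_a-T_a\|_F^2.\tag{A.5}$$
To see this, assume by continuity that $S$ and $T$ are invertible. Consider the symmetric operators $\mathcal PB=\sum S_aBT_a$, $\mathcal SB=SB$, and $\mathcal TB=BT$. The Cauchy-Schwarz inequality shows that $\mathcal S^{-1}\mathcal P\mathcal T^{-1}$ is a contraction. It is similar to the symmetric operator $(\mathcal{ST})^{-1/2}\mathcal P(\mathcal{ST})^{-1/2}$, so $\mathcal P\le\mathcal{ST}$. Evaluating at $\mathbf I$ gives $\sum\mathrm{tr}(S_aT_a)\le\mathrm{tr}(ST)$, which is (A.5).

For symmetric $G\in C_c^\infty$, let $J=\{\sum_a(\mathsf d_aG)^2\}^{1/2}$, which does not depend on the frame. Apply (A.5) in a frame that is parallel at a given point. This shows that $J$ is Lipschitz, with $\sum_a\|\mathsf d_aJ\|_F^2\le\sum_{i,j}|\mathrm{Hess}\,G_{ij}|^2$ almost everywhere. Also $q(J)=q_1(G)$ and $\|J\|^2=\langle G,AG\rangle$. The definition of $\lambda$ and (A.4) yield
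$$q_1(G)\le\lambda\{\|AG\|^2-\tfrac38\langle G,AG\rangle\}.\tag{A.6}$$

For symmetric $F\in C_c^\infty$, expansion, integration by parts, and (A.3) give
$$\sum_a\|\tau^{-1/2}\mathsf d_a(\tau F)\|^2=q_1(F)+\mathrm E\,\mathrm{tr}\{F^2(Q-\mathcal L\tau)\}\le q_1(F)+q(F).$$
Since $\langle\tau F,AG\rangle=\sum_a\langle\tau^{-1/2}\mathsf d_a(\tau F),\tau^{1/2}\mathsf d_aG\rangle$, we obtain
$$\langle\tau F,AG\rangle\le q_1(G)^{1/2}\{q_1(F)+q(F)\}^{1/2}.\tag{A.7}$$
Because $\tau$ is bounded, (A.6) and (A.7) extend to the domain of $A$.

*Step 4: the first bound in (2.2).* Let $B$ be a constant symmetric matrix and $Z$ a centered symmetric field. Taking $F=B$ and $G=A^{-1}Z$ in (A.6) and (A.7) gives
$$\langle\tau B,Z\rangle\le\sqrt\lambda\,\|B\|_F\|Z\|.\tag{A.8}$$

Let $F$ attain $\lambda$, so that $(\tau F+F\tau)/2=\lambda(A+1/8)F$. Write $F=\bar F+F_0$ with $\bar F=\mathrm EF$, and take $G=F_0+A^{-1}F_0/2$. By (A.7),
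$$2\lambda\langle(A+\tfrac18)F,AG\rangle\le q_1(G)+q_1(F)+q(F).$$
Bound both $q_1$ terms by (A.6), divide by $\lambda$, and expand in the eigenspaces of $A$. At an eigenvalue $a>0$, the coefficient on the left minus that on the right is
$$2(a+\tfrac18)(a+\tfrac12)-(a+\tfrac12)^2\Big(1-\frac3{8a}\Big)-\Big(a^2+\frac{5a}8+\frac18\Big)=\frac18+\frac3{32a}.$$
The constant component contributes only $\|\bar F\|^2/8$, on the right. Hence $\|F_0\|\le\|\bar F\|$, and $\bar F\ne0$.

Pairing the eigenvalue equation with $\bar F$ and using (A.8), we find
$$\frac\lambda8\|\bar F\|^2=\|\bar F\|^2+\langle\tau\bar F,F_0\rangle\le(1+\sqrt\lambda)\|\bar F\|^2.$$
Thus $\lambda\le81$. For a unit vector $\gamma$, take $B=\gamma\gamma^T$ and $Z=(\Xi B+B\Xi)/2$ in (A.8). The left side is $\|Z\|^2$, so $\mathrm E|\Xi\gamma|^2\le2\|Z\|^2\le162$.

*Step 5: the second bound.* It suffices to take $B$ symmetric with $\|B\|_F=1$. For the vector field $v=B\mathbf X$, put
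$$R=\nabla\Psi^Tv-\mathrm{div}\,v=\mathbf X^TB\mathbf X-\mathrm{tr}(B\tau).$$
Euclidean integration by parts gives $\mathrm ER=0$ and
$$\mathrm ER^2=\mathrm E\,\mathrm{tr}(B\tau B\tau)+\mathrm E(v^T\tau v),\qquad\mathrm E(R\,\mathbf X^TB\mathbf X)=2\mathrm E(v^T\tau v).$$
These identities hold for the Lipschitz field $v$ by smooth approximation.

By Step 4, $\mathrm E\,\mathrm{tr}(B\tau B\tau)\le\mathrm E\|\tau B\|_F^2\le163$. Letwin (2026, Theorem 1.2) proves that $\mathrm{Var}(\mathbf X^TB\mathbf X)\le8\|B\|_F^2$ for standardized log-concave $\mathbf X$ and symmetric $B$. Therefore $\|R\|_2^2\le163+\sqrt2\|R\|_2$. This gives $\|R\|_2\le14$, and $\|\mathrm{tr}(B\Xi)\|_2\le14+\sqrt8<17$.

*Step 6: approximation.* A general standardized log-concave law is a weak limit of laws as in Step 1: convolve with $N(0,\varepsilon\mathbf I)$, multiply the density by $e^{-\varepsilon|x|^2}$, and standardize. The corresponding pairs $(\mathbf X,\tau)$ are bounded in $L^2$, so a subsequence converges in distribution. The bounds (2.2) pass to the limit by Fatou's lemma. The Stein identity passes by uniform integrability for bounded $G$, and extends by truncation. $\square$

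**Proof of Proposition 1.** The last assertion is Lemma 2. Let $C_\eta=\mathrm E(ww^T)$ for fixed $\eta$, and let $\Lambda_k$ be the sum of its $k$ largest eigenvalues. Since $\mathrm E|\alpha^Tw|^2\le\Lambda_k$ for every $\alpha$, Lemma 1 gives
$$D_k(\eta)^2\le C(\Lambda_k+k\,\mathrm Ew_0^2).$$
By the fourth moments of the uniform distribution on the sphere and (2.2),
$$\mathrm E_\eta\mathrm Ew_0^2=\frac{\mathrm E\{(\mathrm{tr}\,\Xi)^2+\|\Xi\|_F^2+\mathrm{tr}(\Xi^2)\}}{p(p+2)}\le\frac{3\kappa^2}p.$$

To bound $\Lambda_k$, let $M_i$ map $\gamma\in\mathbb R^p$ to the random variable $(\Xi\gamma)_i$, viewed in the finite-dimensional subspace of $L^2$ spanned by the entries of $\Xi$. With $M_\eta=\sum\eta_iM_i$, we have $C_\eta=M_\eta^TM_\eta$. Put $R_1=\sum M_i^TM_i$ and $R_2=\sum M_iM_i^T$. The two bounds in (2.2) say that $R_1$ and $R_2$ have operator norm at most $\kappa^2$. Their common trace is at most $p\kappa^2$.

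For $g\sim N(0,\mathbf I)$ and an integer $m\ge1$, the noncommutative Khintchine inequality (Buchholz (2001)) gives
$$\mathrm E\,\mathrm{tr}\{(M_g^TM_g)^m\}\le(2m)^m\max(\mathrm{tr}R_1^m,\mathrm{tr}R_2^m).$$
Writing $g=|g|\eta$ and using $\mathrm E|g|^{2m}\ge p^m$, we get $\mathrm E_\eta\mathrm{tr}\,C_\eta^m\le p(2m\kappa^2/p)^m$. By the inequalities of Hölder and Jensen,
$$\mathrm E_\eta\Lambda_k\le k^{1-1/m}(\mathrm E_\eta\mathrm{tr}\,C_\eta^m)^{1/m}\le2m\kappa^2\,\frac kp\Big(\frac pk\Big)^{1/m}.$$
Taking $m=\lceil\log(ep/k)\rceil$ proves (2.3). $\square$

**Proof of Proposition 2.** If $\sigma=0$, then $\mathbf X$ is normal and $D_k=0$, so assume $\sigma>0$. Write $\eta=g/|g|$. The law of large numbers and standard bounds on normal order statistics show that, with probability tending to one,
$$\sum_j\eta_j^4\le\frac4p,\qquad|\eta|_\infty^2\le\frac{3\log p}p,\qquad|\eta|_{(k)}^2\ge c_0\frac kp\log\frac{ep}k,$$
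where $c_0>0$ is universal. Fix any sequence of directions with these properties. Then
$$p^{-1/2}=o(|\eta|_{(k)}),\qquad\frac{|\eta|_\infty^2}{|\eta|_{(k)}^2}\le C\,\frac{1+\log k}k.\tag{A.9}$$
With $\xi_j=\tau_0(X_j)-1$, we have $w_j=\eta_j\xi_j$ and $\|w_0\|_2\le2\sigma/\sqrt p$. Stein's bound $\delta\le2\mathrm E|w_0|$ gives $\delta\to0$.

*Upper bound in (a).* All estimates here are uniform in $\alpha$. We first show that $r=o(\sqrt k)$. The inequality $\mathrm{Var}f(X_1)\le\mathrm E\{\tau_0(X_1)f'(X_1)^2\}$ (see Saumard (2019)) tensorizes. A smooth 1-Lipschitz function of $\alpha^Tx$ has gradient of length at most one, and its $j$th squared partial derivative is at most $(\alpha\alpha^T)_{jj}$. By approximation, every $\zeta$ in Lemma 1 therefore satisfies
$$\mathrm{Var}\,\zeta(u,V)\le\inf_{M>0}\big[M+k\,\mathrm E\{\tau_0(X_1)\mathbf 1(\tau_0(X_1)>M)\}\big]=o(k).$$
Lemma 1 gives $D_k=O(1)$. Applying (2.1) to $|\zeta|$ then yields $\|\zeta(U,V)\|_1=o(\sqrt k)$.

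The Stein identity for a truncated cube shows that $\mathrm EX_1^4<\infty$. Hence $\|\zeta(U,V)\|_4\le\|\,|V-V'|\,\|_4=O(\sqrt k)$. The inequality $\|\zeta\|_2\le\|\zeta\|_1^{1/3}\|\zeta\|_4^{2/3}$ now proves that $r=o(\sqrt k)$. Thus $r\|w_0\|_2=o(|\eta|_{(k)})$.

For the main term of Lemma 1, put $\Omega_{ij}=\eta_i\eta_j\mathrm E\{\rho(U)\xi_i\xi_j\}$. Then
$$[\mathrm E\{\rho(U)|\alpha^Tw|\}]^2\le\mathrm E\rho(U)\,\mathrm{tr}(\alpha^T\Omega\alpha).$$
The variable $U-\eta_jX_j$ is independent of $X_j$ and asymptotically standard normal. So $\mathrm E\{\rho(U)\xi_j^2\}\to\sigma^2\mathrm E\rho(N)$ uniformly in $j$. The diagonal of $\Omega$ therefore contributes at most $\{\sigma^2\mathrm E\rho(N)+o(1)\}|\eta|_{(k)}^2$ to the trace.

The variables $\xi_i\xi_j/\sigma^2$, $i<j$, are orthonormal. By Bessel's inequality, the off-diagonal part of $\Omega$ has Frobenius norm $O(|\eta|_\infty^2)$. It contributes $O(\sqrt k|\eta|_\infty^2)$, which is $o(|\eta|_{(k)}^2)$ by (A.9). Hence
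$$D_k\le\{2\sigma/\sqrt\pi+o(1)\}|\eta|_{(k)}.$$

*Part (b).* Let $S$ index the $k$ largest $|\eta_j|$. For $j\in S$, put $a_j=\eta_j/|\eta|_{(k)}$ and $Z_j=X_j-\eta_jU$. Choose $\alpha$ whose range contains $e_j-\eta_j\eta$ for all $j\in S$. Then $Z_j=(\alpha V)_j$, so $Z=(Z_j)_{j\in S}$ is a 1-Lipschitz function of $V$.

Let $G$ be smooth and bounded, with bounded gradient. Testing with $\mathrm{sgn}(u-u')G$ gives
$$\mathrm{Lip}(G)\,D_k\ge\mathrm E[\{4F_U(U)-2\}\{G(Z)-\mathrm EG(Z)\}],$$
where $F_U$ is the distribution function of $U$. By (A.1), the Stein solution for $4F_U-2$ converges uniformly to the solution for $4\Phi-2$, which is $\rho$. The gradient term in (A.2) involves $\sum_{j\in S}(w_j-\eta_jw_0)\partial_jG$. If $\mathrm{Lip}(G)$ and $\mathrm{Var}\,G(Z)$ stay bounded, all terms containing $w_0$ are $O(p^{-1/2})$. Thus, by (A.9),
$$\mathrm{Lip}(G)\frac{D_k}{|\eta|_{(k)}}\ge\mathrm E\Big\{\rho(U)\sum_{j\in S}a_j\xi_j\,\partial_jG(Z)\Big\}-o(1).\tag{A.10}$$

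Fix $0<\varepsilon<\sigma$. Derivatives of $C_c^\infty$ functions are dense in $L^2$ of the law of $X_1$. We can therefore choose a bounded smooth $b$, with bounded derivatives, such that
$$\mathrm Eb(X_1)=0,\qquad\mathrm Eb'(X_1)^2=1,\qquad\mathrm E\{\xi_1b'(X_1)\}\ge\sigma-\varepsilon.$$
Let $T(z)=\sum_{j\in S}a_jb(z_j)$. Then $\mathrm{Lip}(T)\le\sup|b'|$. Also $\mathrm ET(Z)^2$ is bounded, because $|Z-(X_j)_{j\in S}|\le|U|$. For $G=T$, the expectation in (A.10) is
$$\sum_{j\in S}a_j^2\,\mathrm E\{\rho(U)\xi_jb'(Z_j)\}\longrightarrow\frac2{\sqrt\pi}\mathrm E\{\xi_1b'(X_1)\}>0,$$
since each summand's expectation converges, uniformly in $j$. This proves (b).

*Lower bound in (a).* Now $|a|_\infty\to0$ by (A.9). Let
$$\Theta=|\nabla T|^2=\sum_{j\in S}a_j^2b'(z_j)^2.$$
Then $\Theta(Z)\to1$ in probability, and $|\nabla\Theta|=O(|a|_\infty)$ uniformly.

Take $G=\chi(\Theta)\,t_M(T)$. Here $\chi$ decreases smoothly from one to zero on $[1+\varepsilon,(1+\varepsilon)^2]$, and $t_M$ is a bounded smooth 1-Lipschitz function equal to the identity on $[-M,M]$. For fixed $M$, we have $\mathrm{Lip}(G)\le1+\varepsilon+o(1)$.

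Moreover, $\nabla G(Z)=\nabla T(Z)$ outside an event of probability $O(M^{-2})+o(1)$. By the Cauchy-Schwarz inequality, replacing $T$ by $G$ changes the expectation in (A.10) by $O(M^{-1})+o(1)$. Letting $p\to\infty$, then $M\to\infty$, and then $\varepsilon\to0$ completes the proof. $\square$

**Proof of Proposition 3.** In the reproducing kernel Hilbert space of $L$, put
$$g(U)=\mathrm E\{L(Y,\cdot)\mid U\}-\mathrm EL(Y,\cdot).$$
Then $\|g\|\le2$ and $\mathrm E\|g(U)\|^2\le1$. With $d_\beta(t)=\mathrm E\{e^{it\beta^T\mathbf X}g(U)\}$, we have
$$H(\beta)=\mathrm E\|d_\beta(N)\|^2,\qquad\|d_\beta(t)\|\le|t||\beta|.$$

Write $\beta=c\eta+s\gamma$, where $s\ge0$ and $\gamma$ is a unit vector orthogonal to $\eta$. Let $\chi_V$ be the characteristic function of $V=\gamma^T\mathbf X$. Pairing with a unit vector of the complexified Hilbert space and applying (2.1) gives
$$\|d_\beta(t)-\chi_V(st)d_{c\eta}(t)\|\le2s|t|D_1(\eta).$$
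Since $H^\circ(\beta)=\mathrm E\{|\chi_V(sN)|^2\|d_{c\eta}(N)\|^2\}$, part (a) follows from Minkowski's inequality.

For (b), fix $x>0$, put $\epsilon=1-|\chi_V(x)|$, and choose $\theta$ with $\mathrm E\cos(xV-\theta)=1-\epsilon$. The Stein identity for $v\mapsto v-\sin(xv-\theta)/x$ gives
$$1=x^{-1}\mathrm E\{V\sin(xV-\theta)\}+\mathrm E[\gamma^T\tau\gamma\{1-\cos(xV-\theta)\}]\le\sqrt{2\epsilon}\,(x^{-1}+\kappa_1),$$
where $\kappa_1^2=1+\kappa^2$. Thus
$$1-|\chi_V(x)|\ge\frac{x^2}{2(1+\kappa_1x)^2},$$
and the right side is increasing in $x$.

Let $\beta$ be a maximizer, and put $h_*=H(\beta)^{1/2}$. Then $0<H(\eta)^{1/2}\le h_*\le|\beta|\le1$. Set $t_0=h_*^{2/3}$ and $m=s^2t_0^2/(8\kappa_1^2)$. For $|t|>t_0$ we have $|\chi_V(st)|^2\le1-m$, while
$$\mathrm E\{\|d_{c\eta}(N)\|^2\mathbf 1(|N|\le t_0)\}\le t_0^3/3=h_*^2/3.$$
Because $c\eta$ lies in the unit ball,
$$H^\circ(\beta)\le(1-m)H(c\eta)+mh_*^2/3\le(1-2m/3)h_*^2.$$
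Part (a) now gives $h_*\le(1-m/3)h_*+2sD_1(\eta)$, so $s\le48\kappa_1^2h_*^{-7/3}D_1(\eta)$. The result follows from $\Delta(\beta,\eta)=s/|\beta|\le s/h_*$. $\square$

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* **319**, 1-16.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* **39**, 7101-7112.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* **268**, 3834-3866.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793-815.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47**, 2172-2185.

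Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867-889.

Kolesnikov, A. V. (2014). Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.* **34**, 1511-1532.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25**, 256-306.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41**, 464-483.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Liu, T. (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.

Meckes, E. (2012). Approximation of projections of random vectors. *J. Theoret. Probab.* **25**, 333-352.

*Presenting a simple proof of the KLS theorem via the moment map* (2026). arXiv:2612.30976.

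Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *Proc. IEEE International Symposium on Information Theory.*

Saumard, A. (2019). Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli* **25**, 3978-4006.

Sheng, W. and Yin, X. (2013). Direction estimation in single-index models via distance covariance. *J. Multivariate Anal.* **122**, 148-161.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565-591.

Wiesel, J. (2022). Measuring association with Wasserstein distances. *Bernoulli* **28**, 2816-2832.

Zhang, N. and Yin, X. (2015). Direction estimation in single-index regressions via Hilbert-Schmidt independence criterion. *Statist. Sinica* **25**, 743-758.
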